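\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Net}{\mathcal N}
\newcommand{\Hol}{\mathcal H^{\alpha}_{\lambda,R}}

\title{Optimal Neuron Count for Activations\\ with Prescribed Discontinuities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Wang and Wang proved that $d+1$ hidden neurons are necessary and sufficient for uniform approximation to arbitrary accuracy on $[0,1]^d$, $d\ge2$. Their activations jump at integers. We study how the minimum depends on the set $D\subseteq\R$ on which the activation may be discontinuous. For every infinite $D$ and every $d\ge13$ we determine it exactly: it is $d+1$ if $D$ is not porous, and $2d+1$ if $D$ is porous. For $2\le d\le12$ the same holds up to one neuron. For continuous activations we prove that at least $\max\{2d,(21d-12)/10\}$ neurons are needed at any depth; a bound above $d+1$ was known only for $d=2$. We also show that a continuous activation is universal with two hidden layers and $O(d^2/\log d)$ neurons. Finally, one elementary activation attains both $d+1$ neurons and the optimal bit complexity on H\"older classes, which answers a question of Cheng, Wang and Wang.
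\end{abstract}

\section{Introduction}\label{sec:intro}

A feedforward network of fixed size can be dense in $C([0,1]^d)$ if its activation is designed for the purpose. Maiorov and Pinkus \cite{MP} derived this from Kolmogorov's superposition theorem \cite{Kol}. Later work made the activation more explicit \cite{GI,Yar21,ZSY} and bounded the parameters \cite{Fan,Li}. Cheng, Wang and Wang \cite{CWW} then found the smallest such network: widths $(d,1)$ suffice, and $d$ hidden neurons never do. Their activations are lookup functions with infinitely many jumps. They ask what the minimum is for continuous activations, and whether an elementary activation can attain $d+1$. This paper treats three questions about the price of a better activation.

\paragraph{Which discontinuities does a minimal network need?}
Let $\nu_d(D)$ be the minimal neuron count among activations that are continuous outside $D$. The main theorem of \cite{CWW} says that $\nu_d(\R)=\nu_d(\Z)=d+1$. We prove that for infinite $D$ and $d\ge13$ \textbf{the minimum is either $d+1$ or $2d+1$} (Theorem~\ref{thm:main}). The larger value occurs exactly when $D$ is porous, which means that every interval contains a gap of $D$ of proportional length. For example, jumps at the perfect squares permit $d+1$ neurons, whereas jumps at the powers of two require $2d+1$.

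The same number appears in Sternfeld's lower bound on the number of outer terms in Kolmogorov's theorem \cite{Ste}. That bound concerns exact representation with inner functions independent of the target. Here every layer may depend on the target and on the accuracy, and the depth is arbitrary.

\paragraph{What does continuity cost?}
The closest earlier result is $\nu_2(\varnothing)\ge4$ \cite[Proposition~E.1]{CWW}. To our knowledge, nothing better than $d+1$ was known for $d\ge3$. We prove $\nu_d(\varnothing)\ge\max\{2d,(21d-12)/10\}$ (Theorem~\ref{thm:cont-lower}). In the other direction, the two-hidden-layer networks of \cite{MP,GI} use order $d^2$ neurons, as counted in \cite[Table~1]{CWW}. We reduce this to $O(d^2/\log d)$ at the same depth (Theorem~\ref{thm:cont-upper}). The exact value of $\nu_d(\varnothing)$ is not determined here.

\paragraph{Can the activation be elementary?}
Following \cite{CWW}, call an activation elementary if it has a finite formula in standard functions. The elementary network of \cite{CWW} without skip connections has $d+3$ neurons, and its bit complexity exceeds the optimum by a logarithmic factor. We remove both losses (Theorem~\ref{thm:elementary}). Table~\ref{tab:comparison} compares the results.

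\begin{table}[t]
\caption{Hidden neurons for uniform approximation on $[0,1]^d$ with one activation and no skip connections. Lower bounds hold at every depth; the last column refers to the construction. $^\ast$For $2\le d\le12$ the lower bound is $2d$.}
\label{tab:comparison}
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Reference}&\textbf{Activation}&\textbf{Necessary}&\textbf{Sufficient}&\textbf{Depth}\\
\midrule
\cite{MP,GI}&continuous&--&$O(d^2)$&2\\
\cite{CWW}&continuous, $d=2$&$4$&--&--\\
\cite{CWW}&$D=\Z$&$d+1$&$d+1$&2\\
\cite{CWW}&elementary&$d+1$&$d+3$&3\\
\midrule
Theorem~\ref{thm:main}&$D$ not porous&$d+1$&$d+1$&2\\
Theorem~\ref{thm:main}&$D$ infinite and porous&$2d+1^\ast$&$2d+1$&3\\
Theorem~\ref{thm:main}&$D$ finite and nonempty&$2d+1^\ast$&$5d+1$&4\\
Theorems~\ref{thm:cont-lower}, \ref{thm:cont-upper}&continuous&$\max\{2d,\frac{21d-12}{10}\}$&$O(d^2/\log d)$&2\\
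Theorem~\ref{thm:elementary}&elementary, optimal bits&$d+1$&$d+1$&2\\
\bottomrule
\end{tabular}
\end{table}

Our \textbf{main contributions} are the following.
\begin{enumerate}
\item \textbf{Optimal neuron count.} We extend the exact count of \cite{CWW} to every infinite set of allowed discontinuities when $d\ge13$, and to within one neuron for smaller $d$.
\item \textbf{Continuous activation.} We raise the lower bound from $d+1$ to $2.1d-O(1)$, and we give a subquadratic construction with two hidden layers.
\item \textbf{Elementary activation.} We give a $(d,1)$ network with an elementary activation, explicit rational parameters and optimal bit complexity.
\end{enumerate}
Section~\ref{sec:setting} fixes notation. Sections~\ref{sec:count}, \ref{sec:continuous} and~\ref{sec:elementary} present the three contributions in turn, and Section~\ref{sec:discussion} states what remains open. The longer proofs are in the appendices.

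\section{Setting}\label{sec:setting}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum of the absolute value over \emph{all} points of the domain. The modulus of continuity $\omega_f$ refers to the $\ell^\infty$ distance.

\paragraph{Networks.}
We use the model of \cite{CWW}. For $\phi:\R\to\R$ and $\bm n=(n_1,\dots,n_L)$, the class $\Net(\bm n;\phi)$ consists of the functions
\[
\Phi(x)=a^\top h_L(x)+b_{L+1},\qquad h_0(x)=x,\qquad h_k=\phi(W_kh_{k-1}+b_k)\in\R^{n_k}.
\]
It has $|\bm n|=n_1+\dots+n_L$ hidden neurons. It is \emph{universal} if every $f\in C([0,1]^d)$ is a uniform limit of its members.

\begin{definition}[Minimal neuron count]
For $D\subseteq\R$, let $\nu_d(D)$ be the least $|\bm n|$ such that $\Net(\bm n;\phi)$ is universal for some locally integrable $\phi$ that is continuous at every point outside $D$.
\end{definition}

We use the following fact from \cite[Propositions~3.2 and~3.3]{CWW}: if $\phi$ is locally integrable and $\Net(\bm n;\phi)$ is universal, then
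\begin{equation}\label{eq:known}
n_1\ge d\quad\text{and}\quad L\ge2.
\end{equation}

\paragraph{Porous sets.}
A set $D$ is \emph{$\theta$-dense} in a bounded interval $I$ if it meets every open subinterval of length $\theta|I|$. It is \emph{porous} if, for some $\theta\in(0,1)$, it is $\theta$-dense in no interval of positive length. Finite sets, geometric sequences and the middle-third Cantor set are porous. The sets $\Z$, $\{k^2:k\ge1\}$ and $\{1/k:k\ge1\}$ are not.

\paragraph{Bit complexity.}
For a network with rational parameters, $\operatorname{bit}(\Phi)$ is the total binary length of the signs, numerators and denominators of its nonzero parameters. For $\alpha\in(0,1]$, $\lambda>0$ and $R\in\N_+$, the class $\Hol$ consists of all $f$ on $[0,1]^d$ with $\|f\|\le R$ and $\omega_f(t)\le\lambda t^\alpha$.

\paragraph{Grid quantization.}
An \emph{$M$-quantizer} is a map $\chi:[0,1]\to\{0,\dots,M\}$ whose level sets have diameter at most $2/M$. A \emph{table} is a continuous function on $[0,(M+1)^d]$ that is rational at the integers and affine between them. There are countably many tables. The integer $\sum_j(M+1)^{j-1}\chi(x_j)$ determines each $\chi(x_j)$. Hence, if $\omega_f(2/M)<\varepsilon$, some table $T$ satisfies
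\begin{equation}\label{eq:table}
\Bigl|f(x)-T\Bigl(\sum_{j=1}^d(M+1)^{j-1}\chi(x_j)\Bigr)\Bigr|\le\varepsilon\qquad\text{for all }x\in[0,1]^d.
\end{equation}

\section{Optimal neuron count: $d+1$ or $2d+1$ hidden neurons}\label{sec:count}

\subsection{Sufficiency: $(d,1)$ and $(d,d,1)$ networks}

As in \cite{CWW}, we quantize each coordinate and read a table with one last neuron. If the jumps in $D$ are nearly evenly spaced, one neuron quantizes a coordinate. Otherwise an extra neuron first moves the grid points onto the jumps.

\paragraph{The library activation.}
We store countably many functions in one activation, following \cite{MP}. Let $U_1,U_2,\dots$ be disjoint open intervals, and let $I_k\subset U_k$ be compact intervals of positive length. Let $u_k:I_k\to\R$ be bounded, and continuous except at finitely many points of $D$ interior to $I_k$. Extend $u_k$ to $\R$ with compact support in $U_k$ and no new discontinuity, and put
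\begin{equation}\label{eq:library}
\varrho:=\sum_{k\ge1}2^{-k}\frac{u_k}{1+\|u_k\|}.
\end{equation}
The series converges uniformly, so $\varrho$ is bounded, Borel, and continuous outside $D$. On $I_k$ it is a nonzero multiple of $u_k$, and the outgoing weights of a neuron can absorb the factor. So one neuron evaluates any $u_k$. After affine changes of variable, the odd indices can store any countable list of continuous functions on compact intervals. This list will contain all tables and all other continuous functions used below.

\paragraph{Sets that are not porous.}
Given numbers $\theta_k\in(0,1)$, we find disjoint open intervals $U_k$ such that $D$ is $\theta_k$-dense in $U_k$. We maintain an open interval $O_k$, disjoint from $U_1,\dots,U_k$, such that $D\cap O_k$ is not porous. Start with $O_0=\R$.

Choose an interval $I$ in which $D\cap O_{k-1}$ is $(\theta_k/4)$-dense. Both outer quarters of $I$ meet $O_{k-1}$, so the middle half of $I$ lies in $O_{k-1}$. The midpoint of $I$ cuts $O_{k-1}$ into two open intervals. The part of $D$ in at least one of them is not porous, because any interval of $\theta$-density has a half that lies on one side of the cut and is an interval of $2\theta$-density. Let $O_k$ be this side, and let $U_k$ be the open quarter of $I$ adjacent to the midpoint on the other side.

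Take $\theta_{2M}=1/(2M)$, let $I_{2M}$ be the middle half of $U_{2M}$, and let $\gamma:[0,1]\to I_{2M}$ be the increasing affine bijection. There are points $t_i\in(\frac{i-1}M,\frac iM)$ with $\gamma(t_i)\in D$, for $1\le i\le M$. Store
\begin{equation}\label{eq:staircase}
u_{2M}(y):=\#\{i:\gamma(t_i)\le y\}.
\end{equation}
Then $u_{2M}\circ\gamma$ is an $M$-quantizer computed by one neuron.

\paragraph{Infinite sets.}
An infinite $D$ contains a strictly monotone sequence. Cutting it into consecutive blocks gives disjoint intervals $U_k\supset I_k$ such that $I_k$ has at least $k$ points of $D$ in its interior. Put $t_i=(i-\frac12)/M$, and choose an increasing piecewise affine bijection $\gamma:[0,1]\to I_{2M}$ with all $\gamma(t_i)\in D$. Store both $\gamma$ and \eqref{eq:staircase}. Two consecutive neurons now compute the $M$-quantizer $u_{2M}\circ\gamma$.

\paragraph{A single jump.}
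If $D\ne\varnothing$, we can store one step function. For $M\ge2$, a first layer computes $x$ and $\sin(\pi Mx)$. A second layer computes $x$ and $\beta=\mathbf 1\{\sin(\pi Mx)\ge0\}$. The number $x+2\beta$ lies in one of the disjoint compact intervals
\[
[\tfrac iM,\tfrac{i+1}M]\ \ (i\text{ odd}),\qquad 2+[\tfrac iM,\tfrac{i+1}M]\ \ (i\text{ even}),\qquad 0\le i\le M.
\]
A third layer applies a continuous function that equals $i$ on the $i$th interval. This is an $M$-quantizer of widths $(2,2,1)$.

Applying these quantizers to each coordinate and using \eqref{eq:table} proves the following.

\begin{theorem}[Upper bounds]\label{thm:upper}
There is a bounded Borel activation $\varrho$, continuous outside $D$, such that $\Net(\bm n;\varrho)$ is universal, where $\bm n=(d,1)$ if $D$ is not porous, $\bm n=(d,d,1)$ if $D$ is infinite, and $\bm n=(2d,2d,d,1)$ if $D$ is nonempty.
\end{theorem}

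\subsection{Necessity: porous discontinuities double the count}\label{subsec:lower}

In the next three propositions, $\phi$ is locally integrable and continuous outside a porous set, and $\Net(\bm n;\phi)$ is universal.

The proofs have a common plan. Porosity gives a ball of fixed radius on which the first layer is continuous. If the layers are too narrow, a Borsuk--Ulam argument on this ball yields about $P^2$ exact linear relations among values of the network. The points involved are described by only $3P$ vectors. For large $P$, a generic polynomial satisfies no such family of relations, so it cannot be approximated.

\begin{proposition}[Parallel-line obstruction]\label{prop:lines}
We have $n_1+n_2\ge2d$.
\end{proposition}

\begin{proposition}[Grid obstruction]\label{prop:grid}
We have $n_1+3n_2\ge3d-2$.
\end{proposition}

\begin{proposition}[Matched-pair obstruction]\label{prop:pairs}
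If $L=2$, then $3n_1+2n_2\ge6d-5$. If $L\ge3$ and $\phi$ is continuous, then $3n_1+2n_2+5n_3\ge6d-5$.
\end{proposition}

The proofs are in Appendix~\ref{app:lower}. The first extends the use of a strict minimum and two parallel lines in \cite[Proposition~E.1]{CWW} to all dimensions. Together with Theorem~\ref{thm:upper}, the propositions give our main result.

\begin{theorem}[Minimal neuron count]\label{thm:main}
Let $d\ge2$ and $D\subseteq\R$.
\begin{enumerate}
\item[(a)] If $D$ is not porous, then $\nu_d(D)=d+1$.
\item[(b)] If $D$ is porous, then $\nu_d(D)\ge2d$, and $\nu_d(D)\ge2d+1$ when $d\ge13$.
\item[(c)] If $D$ is infinite, then $\nu_d(D)\le2d+1$. If $D$ is nonempty, then $\nu_d(D)\le5d+1$.
\end{enumerate}
In particular, for every infinite $D$ and every $d\ge13$,
\[
\nu_d(D)=\begin{cases}d+1,&D\text{ is not porous},\\ 2d+1,&D\text{ is porous}.\end{cases}
\]
\end{theorem}

\begin{proof}
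Parts (a) and (c) follow from Theorem~\ref{thm:upper} and \eqref{eq:known}. For (b), Proposition~\ref{prop:lines} gives $|\bm n|\ge2d$, and $|\bm n|\ge2d+1$ if $L\ge3$. If $L=2$, Propositions~\ref{prop:grid} and~\ref{prop:pairs} give
\[
7|\bm n|=2(3n_1+2n_2)+(n_1+3n_2)\ge15d-12,
\]
which exceeds $14d$ when $d\ge13$.
\end{proof}

\begin{remark}[Small dimensions]
The condition $d\ge13$ is used only for two hidden layers. Among networks with at least three hidden layers, the minimum for an infinite porous set is $2d+1$ for every $d\ge2$.
\end{remark}

\section{Continuous activation: lower and upper bounds}\label{sec:continuous}

When the second layer is also continuous, Proposition~\ref{prop:pairs} constrains the third layer as well.

\begin{theorem}[Lower bound at any depth]\label{thm:cont-lower}
For every $d\ge2$,
\[
\nu_d(\varnothing)\ge\max\Bigl\{2d,\frac{21d-12}{10}\Bigr\}.
\]
\end{theorem}

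\begin{proof}
The first bound is Proposition~\ref{prop:lines}. For the second, put $n_3=0$ if $L=2$. The three propositions give
\[
10(n_1+n_2+n_3)=2(3n_1+2n_2+5n_3)+(n_1+3n_2)+3(n_1+n_2)\ge21d-12.\qedhere
\]
\end{proof}

Thus for $d\ge23$, continuous activations need strictly more neurons than activations with any prescribed infinite set of jumps.

Kolmogorov's construction uses $2d+1$ staircases for each coordinate, and each staircase feeds one neuron of the second layer. We use only $O(d/\log d)$ staircases for each coordinate and share them at random. At a given input, most second-layer neurons may then fail to identify its cell. However, more than $d$ of them identify it, and for generic weights at most $d$ report a wrong cell. This margin is enough.

\begin{theorem}[Two hidden layers: subquadratic size]\label{thm:cont-upper}
Let $N=\lceil4d/\ln d\rceil$ and $m=\lceil9d^{3/2}\ln N\rceil$. There is a bounded continuous activation $\varrho$ such that $\Net((Nd,m);\varrho)$ is universal. This network has $O(d^2/\log d)$ hidden neurons.
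\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}[Sharpness for the first two layers]
Proposition~\ref{prop:lines} is sharp even for continuous activations. The activation of Theorem~\ref{thm:cont-upper} stores the identity, so we may put two identity layers of width $d$ in front of that network.
\end{remark}

\section{Elementary activation: $d+1$ neurons and optimal bit complexity}\label{sec:elementary}

We list the quantized values as one slowly varying sequence and cut it into short blocks. Each block stores its first value and its increments, as in \cite{Yar18,Li}. A finite formula must then add the increments without a loop. For this we also store a small table of digit sums, a device taken from Jacobson's rank structure \cite{Jac}.

\paragraph{The activation.}
Write $\{t\}=t-\lfloor t\rfloor$. For $t\ge8$ put
\[
\Lambda=\lfloor\log_8t\rfloor,\qquad b=\lceil\log_{64}(\Lambda+1)\rceil,\qquad r=\lfloor\Lambda\{t\}\rfloor,\qquad i=\lfloor r/b\rfloor,\qquad u=r-bi.
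\]
Let $[p,w]:=\lfloor8^w\{t/8^{p+w}\}\rfloor$. This is the integer formed by the octal digits of $t$ in positions $p,\dots,p+w-1$. Define
\begin{equation}\label{eq:sigma}
\sigma(t):=\begin{cases}\lfloor t\rfloor,&t<8,\\
[4bi,\,2b]+\bigl[\,4b\,[4bi+2b,\,u]+3b,\ b\,\bigr]-2u,&t\ge8.\end{cases}
\end{equation}
This formula uses only arithmetic, floors, exponentials and logarithms. The function $\sigma$ is Borel, locally bounded, and independent of $d$.

\paragraph{The sequence.}
Let $f\in C([0,1]^d)$ with $\|f\|\le R\in\N_+$, and let $\varepsilon>0$. Choose a power of two $\delta\in(\varepsilon/4,\varepsilon/2]$ and an integer $M\ge2R/\delta$ with $\omega_f(1/M)\le\varepsilon/2$. For $\bm m\in\{0,\dots,M\}^d$ put
\[
q(\bm m):=\lfloor(f(\bm m/M)+R)/\delta\rfloor\in\{0,\dots,M\}.
\]
Neighboring grid points have values that differ by at most $2$, and
\begin{equation}\label{eq:quant}
|f(x)+R-\delta q(\lfloor Mx\rfloor)|\le\varepsilon\qquad\text{for all }x\in[0,1]^d.
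\end{equation}
Define the address
\[
r(\bm m):=m_1+(2M+1)\sum_{j=2}^d(M+1)^{j-2}m_j<K:=(2M+1)(M+1)^{d-1},
\]
and set $y_{r(\bm m)}:=q(\bm m)$. Consecutive rows of the grid are separated by $M$ unused addresses. We can therefore fill in the unused entries to get a sequence $y_0,y_1,\ldots\in\{0,\dots,M\}$ with $|y_{l+1}-y_l|\le2$: move by unit steps to the first value of the next row, and stay constant after the last row.

\paragraph{The network.}
Let $b\ge1$ be least such that $\Lambda:=64^b-1\ge8K$, and let $J:=\lfloor\Lambda/(4b)\rfloor$. Then $J\ge8^b$, because $8^b>4b$. Also $J>K/b$, because $\Lambda\ge4K+4b$. Let $S(z)$ be the sum of the octal digits of $z$, and put
\[
A_f:=8^\Lambda+\sum_{i=0}^{J-1}8^{4bi}\Bigl(y_{bi}+8^{2b}\sum_{l=0}^{b-1}(y_{bi+l+1}-y_{bi+l}+2)\,8^l+8^{3b}S(i\bmod8^b)\Bigr).
\]
The fields do not overlap, since $y_{bi}\le M<8^{2b}$ and $S(i\bmod8^b)\le7b<8^b$.

Take $t=A_f+r/\Lambda$ with an integer $0\le r<K$. The quantities $\Lambda,b,r$ in \eqref{eq:sigma} then take these same values, and $i<J$. The first term of \eqref{eq:sigma} is $y_{bi}$. The inner bracket is the integer $z<8^b\le J$ whose digits are the first $u$ shifted increments of block $i$. So the second term is $S(z)=y_r-y_{bi}+2u$, and $\sigma(A_f+r/\Lambda)=y_r$. The layers are
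\begin{align*}
v_j(x)&:=\sigma(Mx_j-M)=\lfloor Mx_j\rfloor-M,&&\text{(1st hidden layer)}\\
w(x)&:=\sigma\bigl(A_f+r(v(x)+M\bm 1)/\Lambda\bigr)=q(\lfloor Mx\rfloor),&&\text{(2nd hidden layer)}\\
\Phi_{f,\varepsilon}(x)&:=-R+\delta w(x).&&\text{(output layer)}
\end{align*}
The error is at most $\varepsilon$ by \eqref{eq:quant}. For $f\in\Hol$ we may take $M=O(\varepsilon^{-1/\alpha})$, since $\alpha\le1$. The second bias has $O(\Lambda)=O(M^d)$ bits, and every other parameter has $O(\log M)$ bits. This proves the following.

\begin{theorem}[Elementary activation: $d+1$ neurons]\label{thm:elementary}
The class $\Net((d,1);\sigma)$ is universal. The networks $\Phi_{f,\varepsilon}$ have rational parameters and satisfy
\[
\|f-\Phi_{f,\varepsilon}\|\le\varepsilon,\qquad\sup_{f\in\Hol}\operatorname{bit}(\Phi_{f,\varepsilon})=O(\varepsilon^{-d/\alpha})\quad\text{as }\varepsilon\to0.
\]
\end{theorem}

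Both costs are optimal. The neuron count is minimal by \eqref{eq:known}. By \cite[Proposition~5.2]{CWW}, every fixed architecture and activation need $\Omega(\varepsilon^{-d/\alpha})$ bits in the worst case over $\Hol$.

\section{Discussion}\label{sec:discussion}

\paragraph{Limitations.}
Our bounds do not match when $D$ is finite or empty, so the question of \cite{CWW} on continuous activations is answered only in part. Theorem~\ref{thm:cont-upper} concerns two hidden layers, and we do not claim that it is close to the optimum over all depths. For discontinuous activations, our lower bounds use the error at every point rather than almost everywhere. The constructions need very large or very precise parameters and are not intended for training.

\paragraph{Open problems.}
(i) For $2\le d\le12$ and porous $D$, can two hidden layers with $2d$ neurons be universal?
(ii) What are the exact values of $\nu_d(\{0\})$ and $\nu_d(\varnothing)$?
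(iii) Is $d^2/\log d$ the optimal order for two hidden layers with a continuous activation?

\appendix
\section{Proofs of Section~\ref{subsec:lower}}\label{app:lower}

We keep the hypotheses of Section~\ref{subsec:lower}, so \eqref{eq:known} holds. We regard networks as functions on $\R^d$. Write $w_1,\dots,w_{n_1}$ for the rows of $W_1$, and let
\[
H(x):=W_2\,\phi(W_1x+b_1)+b_2\in\R^{n_2}.
\]
The value $\Phi(x)$ depends only on $H(x)$.

\subsection{Reduction to one network on a ball}

Fix $P=2^\kappa\ge4d$ and $\eta=4^{-(2\kappa+d+1)}$, and let $\B$ be the closed unit ball. Consider tuples of $3P$ vectors $p_a^+,p_a^-,s_b$, where $1\le a,b\le P$. Call a tuple \emph{admissible} if its vectors lie in $\B$, and the $2P^2$ points $p_a^\pm+s_b$ lie in $\B$ at mutual distance at least $\eta$. An admissible tuple is a \emph{certificate} for a function $g$ if
\begin{equation}\label{eq:certificate}
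g(p_a^++s_b)-g(p_a^-+s_b)=g(p_1^++s_b)-g(p_1^-+s_b)\qquad\text{for all }a\ge2\text{ and all }b.
\end{equation}

\begin{lemma}\label{lem:reduction}
There is $\Phi\in\Net(\bm n;\phi)$ such that $H$ is continuous on $\B$, $\Phi(x)\ne\Phi(0)$ whenever $|x|=\frac12$, and $\Phi$ has no certificate.
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial without certificates.}
Let $\Pi$ be the space of polynomials of degree at most $2P^2$. It interpolates arbitrary data at $2P^2$ distinct points. Let $\Omega\subset\R^{3Pd}$ be the open set of tuples whose $2P^2$ sums are distinct. For each tuple in $\Omega$, the $P(P-1)$ equations \eqref{eq:certificate} are linearly independent conditions on $g\in\Pi$. Their solutions in $\Pi\times\Omega$ therefore form a smooth manifold of dimension
\[
\dim\Pi+3Pd-P(P-1)<\dim\Pi.
\]
Its projection to $\Pi$ has measure zero. So some $f_*\in\Pi$ has no certificate and lies within $\frac1{32}$ of $|x|^2$ on $\B$.

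The admissible tuples form a compact set. Hence there is $\varepsilon\in(0,\frac1{32}]$ such that no function within $\varepsilon$ of $f_*$ on $\B$ has a certificate. Any such function is also larger on the sphere $|x|=\frac12$ than at $0$.

\emph{Step 2: a ball on which the first layer is continuous.}
Let $\theta$ be a porosity constant of the discontinuity set $D$. A nonconstant affine function maps an open ball of radius $\rho$ onto an interval. That interval has an open subinterval of relative length $\theta$ that misses $D$. This subinterval is the image of a ball of radius $\theta\rho$ inside the original ball. Apply this to the first-layer neurons one after another, skipping the constant ones. For every network in the class, we obtain an open ball of radius $\theta^{n_1}/2$ in the cube on which $H$ is continuous.

Choose finitely many disjoint closed balls in the cube, centered on a fine grid, such that every ball of radius $\theta^{n_1}/2$ in the cube contains one of them. By Tietze's theorem, some $f\in C([0,1]^d)$ equals a translated and dilated copy of $f_*$ on each of these balls. Approximate $f$ within $\varepsilon$ by a network. Its map $H$ is continuous on one of the balls. The affine change of variable from $\B$ to that ball can be absorbed into the first layer, which gives $\Phi$.
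\end{proof}

Fix this $\Phi$. In each proof below, we assume that the stated inequality fails and construct a certificate for $\Phi$.

\subsection{Three tools}

\paragraph{Splitting the first layer.}
Suppose $v,v'\ge1$ and $v+v'\le2d-n_1$. Then $v,v'\le d$ by \eqref{eq:known}. Divide the rows $w_i$ into two groups of sizes at most $d-v$ and $d-v'$. Choose subspaces $V$ and $V'$, of dimensions $v$ and $v'$, orthogonal to the first and second group respectively. Each first-layer neuron is constant along $V$ or along $V'$, so
\begin{equation}\label{eq:split}
H(p+s)=H(p)+H(s)-H(0)\qquad\text{for }p\in V,\ s\in V'.
\end{equation}

\paragraph{Clusters.}
Choose a unit vector $u_\omega$ in a subspace $V$ for each word $\omega$ of length less than $\ell$ over $\{+,-\}$. The resulting \emph{$\ell$-cluster} in $V$ consists of the $2^\ell$ points
\[
c_a=\sum_{i=1}^{\ell}4^{-i}a_i\,u_{a_1\dots a_{i-1}},\qquad a\in\{+,-\}^\ell.
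\]
These points have norm less than $\frac13$. If two words first differ in position $i$, their points are at distance at least $2\cdot4^{-i}-\frac23\cdot4^{-i}\ge4^{-\ell}$. In every tuple constructed below, the points $p_a^\pm+s_b$ belong to an $\ell$-cluster in $\R^d$ with $\ell\le2\kappa+d+1$, translated by a vector of norm at most $\frac14$. These tuples are therefore admissible.

\paragraph{A Borsuk--Ulam principle.}
The parity argument in this paragraph is standard; see \cite{Mus}. Products of spheres indexed by binary trees were used in this way in \cite{Hung,Gro}.

A \emph{system} $\mathcal S=(X,G,W)$ consists of a closed smooth manifold $X$, a finite group $G$ acting smoothly and freely on $X$, and a real representation $W$ of $G$ with $\dim W=\dim X$. Call it \emph{solvable} if some smooth equivariant test map $\tau:X\to W$ has exactly one orbit of zeros, all nondegenerate.

In a solvable system, \emph{every continuous equivariant map $X\to W$ has a zero}. Indeed, such maps are the sections of the vector bundle $(X\times W)/G\to X/G$. The top Stiefel--Whitney number of this bundle is the number of zeros of a transversal section modulo $2$, which is $1$.

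The one-point system with trivial group is solvable, and so is a product of solvable systems. We use two further operations. Write a point of the sphere $S^k$ as $u=(u',u'')\in\R^k\times\R$. In both operations, the copies of $G$ act trivially on $S^k$ and on $\R^k$.
\begin{itemize}
\item \emph{Twisting} gives $\mathsf T_k\mathcal S=(S^k\times X,\ \Z_2\times G,\ \R^k\oplus W)$. The generator of $\Z_2$ sends $(u,\xi)$ to $(-u,\xi)$ and acts as $-1$ on all of $\R^k\oplus W$. A test map is $(u',u''\tau(\xi))$.
\item \emph{Branching} gives $\mathsf B_k\mathcal S=(S^k\times X^2,\ G^2\rtimes\Z_2,\ \R^k\oplus W^2)$. On both spaces, the generator of $\Z_2$ negates the first component and exchanges the other two. A test map is $(u',\tau(\xi_+),\tau(\xi_-))$.
\end{itemize}
Both actions are free. Each test map vanishes exactly when $u$ is one of the two poles and the components in $X$ are zeros of $\tau$. These points form one orbit. The derivative there is block triangular with invertible diagonal blocks. So both operations preserve solvability.

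Identify $\R^{k+1}$ with a subspace $V$ of $\R^d$. A point of the iterate $\mathsf B_k^\ell\mathcal S$ is an $\ell$-cluster $(c_a)$ in $V$, with a point $\xi_a\in X$ attached to each $c_a$. Let $E(c,\xi)\in W$ and $Z(c,\xi)\in\R^k$ be continuous for $|c|\le\frac13$, with $E$ equivariant and $Z$ invariant in $\xi$. Consider the map whose components are the vectors $E(c_a,\xi_a)$ and, for each word $\omega$ of length less than $\ell$,
\[
\sum_{a\text{ extends }\omega+}Z(c_a,\xi_a)-\sum_{a\text{ extends }\omega-}Z(c_a,\xi_a).
\]
The exchange at $\omega$ negates $u_\omega$ and swaps its two subtrees, so it only relabels the pairs $(c_a,\xi_a)$. Hence this map is equivariant. It is linear in $(E,Z)$. By induction from the leaves, it vanishes exactly when
\begin{equation}\label{eq:cluster}
E(c_a,\xi_a)=0\ \text{ for all }a,\qquad\text{and}\qquad Z(c_a,\xi_a)\ \text{ is independent of }a.
\end{equation}
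We write $\mathcal C_k$ for $\mathsf B_k^\kappa$ applied to the one-point system. Its points are clusters of $P$ points.

\subsection{Proof of Proposition~\ref{prop:lines}}

Suppose $n_1+n_2\le2d-1$, and put $k=n_2$. Then $k\le d-1$. Take $V,V'$ as in \eqref{eq:split} with dimensions $k$ and $1$. Let $\Sigma=\{x\in V:|x|=\frac12\}$.

By Lemma~\ref{lem:reduction}, $H-H(0)$ has no zero on the sphere $|x|=\frac12$ of $\R^d$. Since $k<d$, the set $\Sigma$ bounds a hemisphere in that sphere. So $H-H(0):\Sigma\to\R^k\setminus\{0\}$ is homotopic to a constant. Now consider
\[
H((1-\theta)x)-H(-\theta x),\qquad x\in\Sigma,\quad 0\le\theta\le\tfrac12.
\]
At $\theta=0$ this is $H-H(0)$, and at $\theta=\frac12$ it is odd. By Borsuk's theorem, an odd map $S^{k-1}\to\R^k\setminus\{0\}$ is not homotopic to a constant. So the expression vanishes for some $x$ and $\theta$.

The points $p^+=(1-\theta)x$ and $p^-=-\theta x$ lie in $V$ and satisfy $H(p^+)=H(p^-)$. They are at distance $\frac12$, and their midpoint has norm at most $\frac14$. By \eqref{eq:split}, $\Phi(p^++s)=\Phi(p^-+s)$ for all $s\in V'$. Take any $\kappa$-cluster $(c_a)$ in $V'$. Then $p_a^\pm=p^\pm+c_a/4$ and $s_b=4^{-\kappa-1}c_b$ form a certificate, a contradiction.\qed

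\subsection{Proof of Proposition~\ref{prop:grid}}

Put $k=n_2$, and suppose $n_1\le3(d-k-1)$. Divide the rows $w_i$ into three groups of size at most $d-k-1$. Choose subspaces $V_0,V_1,V_2$ of dimension $k+1$, orthogonal to the respective groups. For a unit vector $h\in V_0$ put
\[
\Delta(x):=H(x+h/4)-H(x-h/4)\in\R^k.
\]
The neurons of the first group cancel in $\Delta$. Every other neuron is constant along $V_1$ or along $V_2$. Hence
\begin{equation}\label{eq:delta}
\Delta(r+s)=\Delta(r)+\Delta(s)-\Delta(0)\qquad\text{for }r\in V_1,\ s\in V_2.
\end{equation}

Use the system $\mathsf T_k(\mathcal C_k\times\mathcal C_k)$. Its points consist of a unit vector $h\in V_0$, a cluster $(c_a)$ in $V_1$, and a cluster $(c'_b)$ in $V_2$. Put $r_a=c_a/4$ and $s_b=4^{-\kappa-1}c'_b$. Impose the conditions
\[
\sum_{a,b}\Delta(r_a+s_b)=0,\qquad\Delta(r_a)\text{ is independent of }a,\qquad\Delta(s_b)\text{ is independent of }b,
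\]
where the last two are encoded as in \eqref{eq:cluster}. The first sum is invariant under relabeling of the clusters, and all components change sign with $h$. So the conditions are the zero set of a continuous equivariant map, and they have a solution.

At a solution, \eqref{eq:delta} shows that all $\Delta(r_a+s_b)$ are equal. Their sum is zero, so all of them vanish. Then $p_a^\pm=\pm h/4+r_a$ and $s_b$ form a certificate, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:pairs}}

If $L=2$, put $k=0$ and let $F$ be the zero map into $\R^0$. If $L\ge3$ and $\phi$ is continuous, put $k=n_3$ and $F=W_3\,\phi(H)$. In both cases $F$ is continuous on $\B$. Suppose $3n_1+2n_2+5k\le6d-6$, and set
\[
v:=2d-n_1-k-1,\qquad j:=n_2+k+1-v.
\]
Proposition~\ref{prop:lines} gives $j\ge2k+2$, and the assumed inequality says that $v\ge2j+1$. In particular $j\le n_2$ and $j<v\le d$. Take $V,V'$ as in \eqref{eq:split} with dimensions $v$ and $k+1$. Put $\delta=4^{-\kappa-j-1}$, and write $H_q$ for the components of $H$.

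\paragraph{Step 1: one pair near each center.}
A point $\xi$ of the system $\mathcal S=\mathsf T_{v-1}\mathcal C_k$ consists of a unit vector $h\in V$ and a cluster $(c'_b)$ in $V'$. For $c\in V$ with $|c|\le\frac13$, put $p^\pm=c\pm\delta h$ and $s_b=\delta c'_b$. Let $E(c,\xi)$ encode the conditions
\begin{gather*}
H_q(p^+)-H_q(p^-)=0\quad(j<q\le n_2),\qquad\sum_b\bigl(F(p^++s_b)-F(p^-+s_b)\bigr)=0,\\
F(p^++s_b)-F(p^-+s_b)\ \text{ is independent of }b,
\end{gather*}
the last as in \eqref{eq:cluster}. The first line consists of $n_2-j+k=v-1$ scalar equations, invariant under relabeling of the cluster. All components change sign with $h$. So $E$ is equivariant for $\mathcal S$. The vector
\[
Z(c,\xi):=\bigl(H_q(p^+)+H_q(p^-),\ |H_q(p^+)-H_q(p^-)|\bigr)_{q\le j}\in\R^{2j}
\]
is invariant.

\paragraph{Step 2: many pairs with the same second-layer data.}
Since $v\ge2j+1$, we may use $\mathsf B_{2j}^{\kappa+j}\mathcal S$ with the centers in a subspace of $V$. A solution of \eqref{eq:cluster} gives $2^jP$ pairs $p_a^\pm$ with $E=0$ and a common value of $Z$. By the pigeonhole principle, $P$ of these pairs also have the same signs of $H_q(p_a^+)-H_q(p_a^-)$ for all $q\le j$, where zero counts as positive.

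Label these pairs $a=1,\dots,P$, and let $s_1,\dots,s_P$ be the vectors attached to the first pair. Then
\begin{equation}\label{eq:matched}
H_q(p_a^+)=H_q(p_a^-)\quad(q>j),\qquad H_q(p_a^\pm)=H_q(p_1^\pm)\quad(q\le j),
\end{equation}
and $F(p_1^++s_b)=F(p_1^-+s_b)$ for all $b$.

\paragraph{Step 3: the certificate.}
By \eqref{eq:split} and \eqref{eq:matched}, the difference
\[
\phi\bigl(H_q(p_a^++s_b)\bigr)-\phi\bigl(H_q(p_a^-+s_b)\bigr)
\]
vanishes for $q>j$ and is independent of $a$ for $q\le j$. If $L=2$, summing with the output weights gives \eqref{eq:certificate} for $\Phi$. This case uses no continuity of the second layer.

If $L\ge3$, it follows that $F(p_a^++s_b)-F(p_a^-+s_b)$ is independent of $a$. It vanishes for $a=1$, and hence for all $a$. Since $\Phi$ depends only on $F$, we again obtain \eqref{eq:certificate}. In both cases $\Phi$ has a certificate, a contradiction.\qed

\section{Proof of Theorem~\ref{thm:cont-upper}}\label{app:upper}

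We use Kahane's category argument \cite{Kah} for Kolmogorov's theorem, with the shared staircases described in Section~\ref{sec:continuous}.

\paragraph{Step 1: the wiring.}
Choose independent uniform words $\pi_1,\dots,\pi_m\in\{1,\dots,N\}^d$. Each differs from a fixed word $\beta$ in every position with probability $(1-1/N)^d\ge e^{-2d/N}\ge d^{-1/2}$. The expected number of such words is therefore $\mu\ge9d\ln N>2d$. By Chernoff's bound, their number is at most $\mu/2$ with probability at most $e^{-\mu/8}<N^{-d}$. By a union bound, we may fix the words so that, for every $\beta$, at least $d+1$ of them differ from $\beta$ in every position.

Let $\mathcal X$ be the complete metric space of all choices of continuous nondecreasing functions $\psi_{i,j}$ on $[0,1]$ and real numbers $\lambda_{qj}$, for $i\le N$, $j\le d$ and $q\le m$. Put
\[
H_q(x):=\sum_{j=1}^d\lambda_{qj}\,\psi_{\pi_q(j),j}(x_j).
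\]
For $\|f\|=1$, let $\mathcal U_f\subseteq\mathcal X$ be the set on which there are $g_q\in C(\R)$ with
\[
\|g_q\|\le1,\qquad\Bigl\|f-\sum_{q=1}^mg_q\circ H_q\Bigr\|<1-\frac1{2m}.
\]
This set is open. Steps 2--4 show that it is dense.

\paragraph{Step 2: staircases.}
Start from any point of $\mathcal X$, and perturb the $\psi_{i,j}$ to be strictly increasing. For large $T$, divide $[0,1]$ into $NT$ equal intervals. The \emph{$i$-gaps} are the open middle thirds of the intervals whose index is $i$ modulo $N$. The \emph{$i$-plateaus} are the components of the complement of the $i$-gaps; they have length at most $1/T$. Replace $\psi_{i,j}$ on each $i$-plateau by its value at the left endpoint, and interpolate linearly on the gaps. This change tends to zero as $T\to\infty$. We also require $\omega_f(2/T)<1/(2m)$.

A \emph{$q$-box} is a product over $j$ of $\pi_q(j)$-plateaus. On a $q$-box $Q$, the function $H_q$ has a constant value $H_q(Q)$. The vector $(\psi_{\pi_q(j),j}(x_j))_j$ equals its value on $Q$ only when $x\in Q$. Each $x_j$ lies in an $i$-gap for at most one $i$. So by Step~1, every $x$ lies in a $q$-box for at least $d+1$ values of $q$.

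\paragraph{Step 3: at most $d$ wrong cells.}
Fix $d+1$ distinct indices $q$ and a $q$-box $Q_q$ for each. If $x$ lies in none of these boxes, the equations $H_q(x)=H_q(Q_q)$ are $d+1$ independent linear conditions on $\lambda\in\R^{md}$. The pairs $(x,\lambda)$ satisfying them thus form a semialgebraic set of dimension at most $md-1$, whose projection to $\R^{md}$ has measure zero. There are finitely many choices of indices and boxes. An arbitrarily small change of $\lambda$ therefore excludes all such solutions, and also makes the values $H_q(Q)$ distinct for each $q$.

By compactness, there is $\rho>0$ with two properties. For each $q$, the values $H_q(Q)$ are more than $2\rho$ apart. For each $x$, at most $d$ indices $q$ have a $q$-box $Q$ with
\begin{equation}\label{eq:wrong}
\operatorname{dist}_\infty(x,Q)\ge1/T\qquad\text{and}\qquad|H_q(x)-H_q(Q)|\le\rho.
\end{equation}

\paragraph{Step 4: the outer functions.}
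Pick $x_Q\in Q$ and set
\[
g_q(t):=\frac1m\sum_{q\text{-boxes }Q}f(x_Q)\max\Bigl\{0,\,1-\frac{|t-H_q(Q)|}{\rho}\Bigr\}.
\]
At a point $x$, each $g_q(H_q(x))$ equals $\theta_qf(x_Q)/m$ for a single box $Q$ and some $\theta_q\in[0,1]$. The nonzero terms whose box satisfies \eqref{eq:wrong} contribute at most $d/m$ in absolute value. The other nonzero terms have $|f(x_Q)-f(x)|\le\omega_f(2/T)$, and by Step~2 their weights $\theta_q$ sum to a number in $[d+1,m]$. Hence
\[
\Bigl|f(x)-\sum_qg_q(H_q(x))\Bigr|\le1-\frac{d+1}m+\frac dm+\omega_f(2/T)<1-\frac1{2m}.
\]
So $\mathcal U_f$ is dense.

\paragraph{Step 5: conclusion.}
By Baire's theorem, one point of $\mathcal X$ lies in $\mathcal U_f$ for all $f$ in a countable dense subset of the unit sphere. For this point, every $f\in C([0,1]^d)$ can be approximated within $(1-\frac1{4m})\|f\|$ with $\|g_q\|\le\|f\|$. Applying this to successive remainders and summing the geometric series gives continuous $g_q$ with
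\[
f(x)=\sum_{q=1}^mg_q\Bigl(\sum_{j=1}^d\lambda_{qj}\,\psi_{\pi_q(j),j}(x_j)\Bigr).
\]
Let $\varrho$ be the library activation \eqref{eq:library} that stores every polynomial with rational coefficients on every interval $[-k,k]$, $k\in\N_+$. It is bounded and continuous. Approximating the $Nd$ functions $\psi_{i,j}$ and the $m$ functions $g_q$ by such polynomials approximates $f$ arbitrarily well by members of $\Net((Nd,m);\varrho)$.\qed

\end{document}
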